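# Sharp finite-sample properties of the stochastic EM algorithm for estimating mixing proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stationary distribution of the Stochastic EM algorithm (SEM) for the proportions of a mixture of $K$ known densities. Diebolt and Celeux proved its asymptotic normality for a fixed two-component mixture. We bound its relative entropy with respect to a discretized Gaussian law by $CK/\Lambda$, for every $K$ and every sample for which $\Lambda=N\hat p_{\min}r_{\min}(1-r_{\max})$ is large enough. Here $C$ is an absolute constant, $N$ is the sample size, $\hat p$ is the maximum likelihood estimate, and $r_{\min},r_{\max}$ are the extreme fractions of missing information. For a fixed mixture this gives the optimal rate $N^{-1/2}$ and the exact $1/N$ term of the difference between the SEM and maximum likelihood estimates. For balanced proportions the bound has order $K^2/N$, and an example shows that this order is attained.

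**Keywords:** *Stochastic EM; Mixing Proportions; Stationary Distribution; Relative Entropy; Growing Dimension.*

## 1 Introduction

Our aim is to measure how far the stationary distribution of SEM is from a Gaussian law, for a given sample, when the parameters are the proportions of a mixture of known densities.

SEM (Celeux and Diebolt, 1985) replaces the E-step of EM (Dempster, Laird and Rubin, 1977) by one simulation of the missing labels. Its iterates form a Markov chain, and the SEM estimate is the mean of the stationary distribution $\Psi$. In general this chain is not reversible and $\Psi$ has no closed form.

For a fixed mixture of two densities, Theorem 1 of Diebolt and Celeux (1992) shows that $\Psi$ is asymptotically normal around the maximum likelihood (ML) estimate. It assumes a deterministic restart near the boundary and a threshold that decreases slowly enough. Its bounds are at best of order $N^{-1/24}$ for the distribution function and $N^{-9/16}$ for the mean. The authors remark that their method does not readily give such bounds for three or more components.

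Nielsen (2000) proved asymptotic normality for general regular models. His results are limit theorems for a fixed model, without rates. Blömer, Bujna and Kuntze (2014) gave finite-sample bounds for a single SEM step. Quantitative Gaussian approximations exist for stochastic approximation with a small step size (e.g., Zhang and Xie, 2026), whereas SEM takes full steps. On the Bayesian side, Kamatani (2011) studied data augmentation for nearly equal components, and Katsevich (2023) proved Bernstein–von Mises theorems when the squared dimension is $o(N)$. In those two works the target density is explicit.

To our knowledge, these results leave three problems open.

1. What is the true rate of the Gaussian approximation of $\Psi$?
2. What is the leading term of the difference between the SEM and ML estimates?
3. How do the answers depend on the number of components and on their overlap?

Section 2 describes the model and the algorithms. Section 3 proves Theorem 1, a finite-sample answer to the three problems. The proof compares two consecutive iterates with an explicit symmetric log-concave law. Stationarity makes the forward and backward conditional errors equal, and an entropy inequality of Ascolani, Lavenant and Zanella (2024) turns them into a bound on the joint law. Section 4 treats fixed mixtures and shows that the rates are attained. Technical proofs are in the Appendix.

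## 2 Preliminary results

### 2.1 The mixture problem

The densities $f_1,\dots,f_K$, $K\ge2$, and the observations $o_1,\dots,o_N$ are fixed. Except in Subsection 4.1, probabilities refer only to the draws of the algorithm. Suppose that $L(p)=\sum_i\log\sum_kp_kf_k(o_i)$ has a finite maximum at an interior point $\hat p$ of the simplex. We work with counts rather than proportions, and set
$$m=N\hat p,\qquad M=\operatorname{diag}(m),\qquad t_{ik}=\frac{\hat p_kf_k(o_i)}{\sum_l\hat p_lf_l(o_i)}.$$
The probability vectors $t_i=(t_{ik})_k$ satisfy the likelihood equations $\sum_it_i=m$.

Let $\mathbb H=\{u\in\mathbb R^K:\sum_ku_k=0\}$ and $d=K-1$. Densities on $m+\mathbb H$ refer to Lebesgue measure on the first $d$ coordinates. For $x\in m+\mathbb H$, let $[x]$ be the lattice point obtained by rounding each partial sum $x_1+\dots+x_k$ to the nearest integer. The points that round to a lattice point $x$ form a cell of volume 1. A uniform point of this cell is $x+\upsilon$, where the *jitter* $\upsilon$ is a combination of the vectors $e_k-e_{k+1}$ with independent uniform coefficients in $[-\frac12,\frac12]$.

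The letters $C,c$ denote positive absolute constants that may change from line to line. We write $D$ for relative entropy, HS for the Hilbert–Schmidt norm, and $\operatorname{osc}v=\max_kv_k-\min_kv_k$. A covariance matrix $A$ defines on $\mathbb H$ the Mahalanobis norm $\|u\|_A^2=\sup_v(2u\cdot v-v\cdot Av)$.

### 2.2 The EM algorithm

For $\theta\in\mathbb R^K$, let $t_i(\theta)$ be the probability vector proportional to $(t_{ik}e^{\theta_k})_k$, and put
$$\Phi(\theta)=\sum_i\log\sum_kt_{ik}e^{\theta_k},\qquad V(\theta)=\nabla^2\Phi(\theta),\qquad V=V(0)=M-\sum_it_it_i^\top.$$
For $x=m+u$ with $u\in\mathbb H$ and all $x_k>0$, put
$$\theta_x=(\log(x_k/m_k))_k,\qquad V_x=V(\theta_x),\qquad\bar u=M^{-1}u,\qquad\lambda_i=1+t_i\cdot\bar u.$$
The EM map is $T(x)=\sum_it_i(\theta_x)=\nabla\Phi(\theta_x)$. If $\operatorname{Cov}_i$ denotes covariance under $t_i$, then
$$v\cdot(T(x)-m)=\sum_i\lambda_i^{-1}\operatorname{Cov}_i(v,\bar u).\tag{2.1}$$
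Thus $T(x)-m=Ru+\rho(u)$, where $R=VM^{-1}$ acts on $\mathbb H$. The remainder $\rho$ and its quadratic part $\rho_2$ are given by
$$v\cdot\rho(u)=-\sum_i\frac{t_i\cdot\bar u}{\lambda_i}\operatorname{Cov}_i(v,\bar u),\qquad v\cdot\rho_2(u)=-\sum_i(t_i\cdot\bar u)\operatorname{Cov}_i(v,\bar u).\tag{2.2}$$

The operator $R$ is self-adjoint for $\|\cdot\|_M$, with eigenvalues in $[0,1]$. Let $r_{\min}$ and $r_{\max}$ be the extreme ones, and define
$$\gamma=1-r_{\max},\qquad\sigma^2=N\hat p_{\min}r_{\min},\qquad\Lambda=\gamma\sigma^2.$$
We assume $\Lambda>0$. Put
$$\Sigma=(I-R^2)^{-1}V,\qquad\|u\|_*^2=\|u\|_V^2-\|u\|_M^2,\qquad B(\delta)=\{x\in m+\mathbb H:\|x-m\|_V\le\delta\sigma\}.$$
For an eigenvector with eigenvalue $r$ and $\|u\|_M=1$, the squared norms $\|u\|_V^2$, $\|u\|_*^2$, $\|u\|_\Sigma^2$ equal $1/r$, $(1-r)/r$, $(1-r^2)/r$. Diagonalizing $R$ therefore gives
$$\|u\|_M\le\|u\|_V\le\gamma^{-1/2}\|u\|_*,\qquad\|u\|_*\le\|u\|_\Sigma\le\|u\|_V,\tag{2.3}$$
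$$\|u\|_*^2=\sum_i(t_i\cdot\bar u)^2+\|(I-R)u\|_V^2,\qquad\sum_i(t_i\cdot v)^2\ge\gamma\,v\cdot Mv\quad(v\in\mathbb R^K).\tag{2.4}$$
Since $\|u\|_V^2\le\sigma^{-2}\sum_ku_k^2$ and $|\log(t_{ik}(\theta)/t_{ik})|\le\operatorname{osc}\theta$, we also have
$$\|\upsilon\|_V^2\le\frac K{\sigma^2},\qquad(\operatorname{osc}v)^2\le\frac{2\,v\cdot Vv}{\sigma^2},\qquad e^{-\operatorname{osc}\theta}V\le V(\theta)\le e^{\operatorname{osc}\theta}V.\tag{2.5}$$

Finally, let $\ell(x)=L(\hat p)-L(x/N)=-\sum_i\log\lambda_i$ and $\mathcal K(x)=\sum_km_k\log(m_k/x_k)$. Both functions are convex and vanish at $m$.

**Lemma 2.1** *(i) If $\|u\|_M\le\delta\sigma$ with $\delta\le c$, then $\|\bar u\|_\infty\le\delta$, and $x=m+u$ satisfies*
$$\|T(x)-m\|_V\le2\|u\|_M,\qquad\tfrac13\|u\|_M^2\le\mathcal K(x)\le\|u\|_M^2,\qquad\ell(x)\ge\tfrac13\sum_i(t_i\cdot\bar u)^2\ge\tfrac\gamma3\mathcal K(x).$$

*(ii) Let $x$ have positive coordinates, let $0<\eta\le\frac12$, and put $q_i=(1-\eta)t_i(\theta_x)+\eta t_i$ and $\bar S=\sum_iq_i$. Then*
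$$\sum_iD(q_i\|t_i(\theta_x))+\eta\mathcal K(\bar S)+\frac{\eta^2}4\sum_k\frac{m_k^2}{\bar S_k}\le\eta\{\mathcal K(x)-\ell(x)+\eta N\}.\tag{2.6}$$

The proof is in the Appendix. Dividing (2.6) by $\eta$ and letting $\eta\to0$ gives the inequality of Csiszár and Tusnády (1984),
$$\mathcal K(T(x))\le\mathcal K(x)-\ell(x).\tag{2.7}$$

### 2.3 The SEM algorithm

Fix an integer threshold $1\le\tau\le N/K$. The state space $\mathcal X$ consists of the lattice points whose coordinates are all at least $\tau$. From $x\in\mathcal X$, SEM draws independent labels with laws $t_i(\theta_x)$ and forms their vector of counts $S$. If $S\in\mathcal X$, the next state is $S$. Otherwise a *boundary rule* draws the next state from a law on $\mathcal X$, which may depend on $(x,S)$. The current estimate is the state divided by $N$. The algorithm of Diebolt and Celeux is the case $K=2$, $\tau=\lceil Nc(N)\rceil$, with a fixed restart law.

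**Lemma 2.2** *Suppose that $K\le c\sigma^2$ and $\|x-m\|_M\le c\sigma$. Let $g_x=\mathcal N(T(x),V_x)$. Then*
$$P(\|S-T(x)\|_V>s)\le5^Ke^{-cs^2}\quad(0\le s\le\sigma),\qquad D(S+\upsilon\,\|\,g_x)\le CK/\sigma^2.$$

This auxiliary lemma is a central limit theorem for a Poisson multinomial vector, of the kind proved by Diakonikolas, Kane and Stewart (2015) and Daskalakis et al. (2015). We need it in this entropic form, so the Appendix gives a proof. Like that of Diakonikolas, Kane and Stewart, it combines Fourier inversion with an exponential tilt.

Linearizing SEM at $m$ gives the stationary Gaussian sequence
$$Z^{(j+1)}=RZ^{(j)}+\xi^{(j)},\qquad\xi^{(j)}\sim\mathcal N(0,V)\text{ independent},\qquad Z=Z^{(0)}\sim\mathcal N(0,\Sigma).$$
We put $b=(I-R)^{-1}E\rho_2(Z)$.

## 3 Main results

### 3.1 Theorem 1

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Assume (H1) and one of (H2), (H2′).*

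*(H1) The ML estimate $\hat p$ is interior and $\Lambda>0$.*

*(H2) The boundary rule is arbitrary, and $(\tau+\log N)\log(eN/\tau)\le c_0\hat p_{\min}\Lambda$.*

*(H2′) The boundary rule restarts from $[m]$, $\tau\le N\hat p_{\min}/2$, and $N/\tau+\log N\le c_0\Lambda$.*

*Let $X=X^{(0)},X^{(1)},\dots$ be a stationary SEM sequence with marginal law $\Psi$, and let $\upsilon^{(j)}$ be independent jitters. Then:*

*(i) For every $n\ge1$,*
$$D\big((X^{(j)}+\upsilon^{(j)})_{j=0}^n\,\big\|\,(m+Z^{(j)})_{j=0}^n\big)\le CnK/\Lambda.\tag{3.1}$$
*In particular $D(X\,\|\,[m+Z])\le CK/\Lambda$, and the total variation distance between $X$ and $[m+Z]$ is at most $C\sqrt{K/\Lambda}$.*

*(ii) With matrices acting on $\mathbb H$,*
$$\|EX-m\|_\Sigma+\|\Sigma^{-1/2}\operatorname{Var}(X)\Sigma^{-1/2}-I\|_{\rm HS}\le C\sqrt{K/\Lambda},\tag{3.2}$$
$$\|EX-m-b\|_\Sigma\le C\gamma^{-1/2}K/\Lambda.\tag{3.3}$$

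*(iii) For all $v\in\mathbb R^K$ and $s\in\mathbb R$,*
$$|P(v\cdot(X-m)\le s)-P(v\cdot Z\le s)|\le C\sqrt{K/\Lambda}.\tag{3.4}$$

**Remark 3.1** The hypotheses involve only the sample and the settings of the algorithm. The observations need not be independent or come from the model.

**Remark 3.2** Suppose that $\hat p_{\min}\asymp1/K$ and that the eigenvalues of $R$ stay away from 0 and 1. Then $K/\Lambda\asymp K^2/N$. Hypothesis (H2) holds with $\tau=1$ when $K^2\log^2N=o(N)$, and (H2′) can be met when $K^2=o(N)$. If instead $K=2$, $\hat p_{\min}\asymp1$ and $\tau=1$, then (H2) allows the eigenvalue $r$ to approach 0 or 1, provided $r(1-r)\gg N^{-1}\log^2N$.

**Remark 3.3** Section 4 gives matching lower bounds. We do not claim that (H2) is the weakest possible hypothesis, or that the product $r_{\min}(1-r_{\max})$ is optimal when both factors are small.

### 3.2 Proof of Theorem 1

Part I proves (i). Step 1 confines the chain near $m$. Step 2 constructs a symmetric law $W$ on pairs of states. Steps 3 and 4 compare the conditional laws of $W$ with those of a stationary pair. Step 5 passes to the joint laws and then to the Gaussian law. Part II deduces (ii) and (iii).

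Each of (H2) and (H2′) implies
$$K+\log N\le c_0\Lambda\le c_0\sigma^2,\qquad\tau\le\tfrac12\min_km_k.\tag{3.5}$$
We first choose a small absolute $\delta$, and then choose $c_0$ small in terms of $\delta$. The constants $C,c$ depend on neither. A quantity is *negligible* if it is at most $N^Ce^{-c_\delta\Lambda}$, where $c_\delta>0$ depends only on $\delta$. By (3.5) it is then at most $N^{-2}$, which is less than $K/\sigma^2$.

**PART I**

**Step 1.** The first lemma is the only place where the boundary rule matters.

**Lemma 3.1** *Let $0<\epsilon\le c$, and let $c_0$ be small enough in terms of $\epsilon$. If $X\sim\Psi$ and $S$ is the vector of counts drawn from $X$, then $P(S\notin B(6\epsilon))\le e^{-c\epsilon^2\Lambda}$.*

The lattice points of $B(6\epsilon)$ belong to $\mathcal X$. Hence the same bound holds for $\Psi(B(6\epsilon)^c)$ and for the probability of using the boundary rule.

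*Proof.* Put $a=\epsilon^2\sigma^2$ and $A_j=\{\mathcal K\le ja\}$, $j=1,2$. We have $\mathcal K(x)=\sum_km_k\varphi(x_k/m_k)$ with $\varphi(s)=s-1-\log s$. On $A_2$ all the ratios $x_k/m_k$ are therefore close to 1, and $\|x-m\|_M^2\le6a$. Lemma 2.1(i) and convexity give
$$\ell\ge\epsilon^2\Lambda/3\quad\text{outside }A_1.\tag{3.6}$$

*Leaving $A_2$.* Let $x\in A_2$, $\xi=S-T(x)$ and $\Omega=\{\|\xi\|_V\le\epsilon\sigma\}$. On $\Omega$ we have $S\in B(6\epsilon)$ and
$$\mathcal K(S)\le\mathcal K(T(x))+\sum_k\Big(1-\frac{m_k}{T_k(x)}\Big)\xi_k+\|\xi\|_V^2.$$
The linear term is a sum of independent centered variables bounded by 1, with total variance at most $C\mathcal K(x)$. Lemma 2.2 gives $E\exp(c\|\xi\|_V^21_\Omega)\le C^K$. By Jensen's inequality, $E\exp(s\|\xi\|_V^21_\Omega)\le e^{CsK}$ for $0\le s\le c$. Take $s=c\gamma$. The Cauchy–Schwarz inequality, (2.7) and Lemma 2.1(i) give
$$\log E[e^{s\mathcal K(S)};\Omega]\le s\{(1-\gamma/3+Cs)\mathcal K(x)+CK\}\le s\max\{\mathcal K(x),a\}.$$
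Thus $E[e^{s\mathcal K(S)};\Omega]\le e^{s\mathcal K(x)}+e^{sa}$. Stop the chain when it leaves $A_2$, and kill it when $\Omega$ fails. Markov's inequality shows that a chain started in $A_1$ leaves $A_2$ within $n\ge1$ steps with probability at most
$$(n+1)e^{-sa}+n5^Ke^{-c\epsilon^2\sigma^2}\le ne^{-c_1\epsilon^2\Lambda},\tag{3.7}$$
where $c_1$ is absolute.

*Entering $A_1$.* We claim that, from any state, the chain enters $A_1$ within $4N^2$ steps with probability at least $\frac14e^{-Cc_0\Lambda}$.

Let $\mathcal K_\tau(x)=\sum_km_k\log(m_k/(x_k\vee\tau))$. This function equals $\mathcal K$ on $\mathcal X$ and lies between $-N$ and $N\log(N/\tau)$. For the counts $S$ of any independent labels, with mean $\bar S$,
$$E\mathcal K_\tau(S)\le\mathcal K(\bar S)+C\sum_k\frac{m_k}{\bar S_k\vee\tau}.\tag{3.8}$$
Indeed, $E\log(\bar S_k/(S_k\vee\tau))\le0$ when $\bar S_k\le\tau$. Otherwise it is at most $1/\bar S_k+e^{-\bar S_k/8}\log\bar S_k$, by Chernoff's bound and the inequality $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$.

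Under (H2′), (2.7), (3.6) and (3.8) give $E\mathcal K_\tau(S)\le\mathcal K(x)-1$ for $x\in\mathcal X\setminus A_1$. The mean time until the chain enters $A_1$ or restarts is thus at most $N\log(eN/\tau)\le N^2$. Since $[m]\in A_1$, the claim follows.

Under (H2) we change the measure, as is usual for lower bounds in large deviation theory. Define $\eta$ by $\eta N\hat p_{\min}=2\tau+C_1\log N$, with $C_1$ a large absolute constant. By (H2),
$$H:=\eta N\log(eN/\tau)\le Cc_0\Lambda.$$
Draw the labels from the laws $q_i$ of Lemma 2.1(ii), and stop when the counts enter $A_1$ or leave $\mathcal X$. Before that time, (2.6), (3.6) and (3.8) give
$$\sum_iD(q_i\|t_i(\theta_x))+\eta\le\eta\{\mathcal K_\tau(x)-E\mathcal K_\tau(S)\}.$$
Summing over time shows that the mean stopping time is at most $N^2$. It also shows that the stopped path has relative entropy at most $H$ with respect to the stopped SEM path.

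Since $\bar S_k\ge\eta m_k$, each modified step leaves $\mathcal X$ with probability at most $KN^{-C_1/8}$. The modified chain therefore reaches $A_1$ within $4N^2$ steps with probability at least $\frac12$. By data processing, the probability $\pi$ of this event for SEM satisfies $\frac12\log(1/\pi)-\log2\le H$. This proves the claim.

*Conclusion.* Run the stationary chain for $n=\lceil e^{c_1\epsilon^2\Lambda/2}\rceil$ steps. For small $c_0$, the claim shows that it misses $A_1$ with probability at most $e^{-\Lambda}$. With (3.7), this gives $\Psi(A_2^c)\le e^{-c\epsilon^2\Lambda}$. One more use of $\Omega$ finishes the proof. □

**Step 2.** Let $B=B(\delta)$ and let $(X,Y)$ be two consecutive stationary states. Put $X'=X$ if $X\in B(\delta/10)$ and $X'=[m]$ otherwise. Define $Y'$ in the same way. Add independent jitters to $X',Y'$ to obtain $(\tilde X,\tilde Y)$, and call its law $\mu$. This law is supported in $B\times B$, and **its two marginals are equal**.

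We shall use the following observation twice.

(∗) *If two random pairs of count vectors agree outside an event of negligible probability, then their entropies differ negligibly, and so do the expectations of any function bounded by $N^C$.*

The assertion on entropies is Fano's inequality, since there are at most $(N+1)^{2K}$ pairs. The Gaussian log-densities used below are bounded by $N^C$ on jittered count vectors.

Let $\Phi^*(y)=\sup_\theta\{\theta\cdot y-\Phi(\theta)\}$, and define
$$U(y)=\Phi^*(y)-\sum_ky_k\log\frac{y_k}{m_k},\qquad J(x,y)=2\sum_k(\sqrt{x_k}-\sqrt{y_k})^2,$$
$$\mathcal U(x,y)=U(x)+U(y)+J(x,y).$$
Let $W$ be the law on $B\times B$ with density proportional to $e^{-\mathcal U}$. It is symmetric.

For $w=(m+u,m+u')$, put
$$|w|^2=\|u\|_\Sigma^2+\|u'-Ru\|_V^2=\|u\|_*^2+\|u'\|_*^2+\|u-u'\|_M^2.$$
The law $G$ of $(m+Z^{(0)},m+Z^{(1)})$ is the standard Gaussian law for this norm. By (2.3), the ball $\mathcal C=\{|w|\le\delta\sqrt\Lambda\}$ lies in $B\times B$.

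Call a function $f$ *$\beta$-regular* for a Euclidean norm $|\cdot|$ if $\|\nabla^3f(w)[u,\cdot,\cdot]\|_{\rm HS}\le\beta|u|$ at every point $w$ considered. This is a fixed-norm version of the strong self-concordance of Laddha, Lee and Vempala (2020).

**Lemma 3.2** *(i) For $y\in B$ there is $\vartheta$ with $\nabla\Phi(\vartheta)=y$ and $\|\vartheta\|_\infty\le C\delta$. One has $\nabla^2\Phi^*(y)[u,u]=\|u\|_{V(\vartheta)}^2$, and $\Phi^*$ is $C/\sigma$-regular on $B$ for $\|\cdot\|_V$.*

*(ii) On $B\times B$, the Hessian of $\mathcal U$ lies between $\gamma/4$ and $C$ times the form $\|u\|_V^2+\|u'\|_V^2$.*

*(iii) On $B\times B$, $\mathcal U(w)\ge c|w|^2$.*

*(iv) The function $\mathcal U-\frac12|w|^2$ vanishes at $(m,m)$ together with its first two derivatives. It is $C\Lambda^{-1/2}$-regular on $\mathcal C$ for $|\cdot|$.*

The proof is in the Appendix.

**Step 3.** We now bound
$$\mathcal H=E\,D\big(\mathcal L(\tilde Y|\tilde X)\,\big\|\,W(\cdot|\tilde X)\big).$$
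By Lemma 3.1, $Y'$ agrees with a vector of counts drawn from $X'$, outside an event of negligible probability. Write each relative entropy as minus an entropy minus an expected log-density. Lemma 2.2 and (∗) then give
$$E\,D\big(\mathcal L(\tilde Y|\tilde X)\,\|\,g_{X'}\big)\le CK/\sigma^2.\tag{3.9}$$

Fix a lattice point $x\in B(\delta/10)$ and a point $\tilde x$ of its cell. By Lemma 2.1(i), $B$ contains the $\|\cdot\|_{V_x}$-ball of radius $\delta\sigma/2$ about $T(x)$. In particular $g_x(B^c)$ is negligible. On $B$ we have $W(\cdot|\tilde x)\propto e^{-r_1-r_2}g_x$, where
$$r_1(y)=\Phi^*(y)-\theta_x\cdot y-\tfrac12\|y-T(x)\|_{V_x}^2,\qquad r_2(y)=J(\tilde x,y)-\sum_ky_k\log\frac{y_k}{x_k}.$$
In this step, derivatives are measured with $\|\cdot\|_{V_x}$. The Hessian of $r_1+r_2$ is
$$\|u\|_{V(\vartheta)}^2-\|u\|_{V_x}^2+\sum_k\big(\sqrt{\tilde x_k/y_k}-1\big)u_k^2/y_k,$$
and its operator norm is at most $C\delta\le\frac14$.

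The gradient and Hessian of $r_1$ vanish at $T(x)$. Lemmas 3.2(i) and A.2 give $E|\nabla r_1|^2\le CK/\sigma^2$ under $g_x(\cdot|B)$. For $r_2$, up to an additive constant that does not depend on $k$,
$$\partial_kr_2=2-2\sqrt{\tilde x_k/y_k}-\log(y_k/x_k)=O\big((y_k-x_k)^2/m_k^2+1/m_k\big).$$
Put $F(u)=\sum_ku_k^4/m_k^3$, so that $F^{1/4}$ is a norm. Since $V_x\le2M$, we get $|\nabla r_2|^2\le CF(y-x)+CK/\sigma^2$ and $E_{g_x}F(y-T(x))\le CK/\sigma^2$. Lemma A.1 and (3.9) now yield
$$\mathcal H\le Ch,\qquad\text{where }h=K/\sigma^2+EF(T(X')-X').\tag{3.10}$$

**Step 4.** We bound $h$ by reversing time. By the chain rule, $\mathcal H=D(\mu\|W)-D(\mu_1\|W_1)$, where subscripts denote marginals. Since $\mu_1=\mu_2$ and $W$ is symmetric, we also have
$$\mathcal H=D(\mu\|W)-D(\mu_2\|W_2)=E\,D\big(\mathcal L(\tilde X|\tilde Y)\,\big\|\,W(\cdot|\tilde Y)\big).\tag{3.11}$$
The second inequality of Lemma A.1 and the estimates of Step 3 give
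$$E\,D\big(\mathcal L(\tilde X|\tilde Y)\,\|\,g_{Y'}\big)\le Ch.\tag{3.12}$$

Let $\nu$ be a law on $B$ and $A=1/(1024\delta^2)$. Apply Lemma A.3 to $g_x$ and $Q=AF(\cdot-T(x))$, with
$$\omega_k=\frac{m_k}{4A},\qquad l_k(u)=\frac{\sqrt{2A}\,u_k}{m_k},\qquad\beta=\frac{4A}{\sigma^2}.$$
The indicator in that lemma equals 1 on $B$, since $\|y-T(x)\|_{V_x}^2\le8\delta^2\sigma^2$ there. The entropy inequality (A.1) gives
$$E_\nu F(\cdot-T(x))\le C\delta^2D(\nu\|g_x)+CK/\sigma^2.$$
By (3.9) and (3.12), the forward and backward residuals $\xi=Y'-T(X')$ and $\xi^*=X'-T(Y')$ therefore satisfy
$$EF(\xi)+EF(\xi^*)\le C\delta^2h+CK/\sigma^2.\tag{3.13}$$

Put $\Delta(x)=T(x)-x$. In the manner of the forward–backward decomposition of Lyons and Zheng (1988), write
$$\xi-\xi^*=2(Y'-X')+\Delta(Y')-\Delta(X').\tag{3.14}$$
Differentiating $T_k(x)=(x_k/m_k)\sum_it_{ik}/\lambda_i$ shows that, on $B$,
$$\frac{|\nabla\Delta_k(x)\cdot u|}{m_k}\le C\delta|\bar u_k|+\frac{1+C\delta}{m_k}\sum_{i,l}t_{ik}t_{il}|\bar u_l|.$$
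The matrix $(m_k^{-1}\sum_it_{ik}t_{il})_{kl}$ is stochastic with invariant measure $m$, so it is a contraction of $L^4(m)$. Hence $\Delta$ is $\frac32$-Lipschitz on $B$ for $F^{1/4}$. By (3.14),
$$F^{1/4}(Y'-X')\le2F^{1/4}(\xi)+2F^{1/4}(\xi^*).$$
As $\Delta(X')=Y'-X'-\xi$, (3.13) gives $h\le C\delta^2h+CK/\sigma^2$. For small $\delta$ we conclude that
$$\mathcal H\le CK/\sigma^2.\tag{3.15}$$

**Step 5.** The next lemma is the two-block case of Theorem 3.1 of Ascolani, Lavenant and Zanella (2024). We need it on a bounded domain, so their argument is recalled in the Appendix.

**Lemma 3.3** *Suppose that the Hessian of $\mathcal U$ lies between $a_1>0$ and $a_2>a_1$ times $\|u\|_V^2+\|u'\|_V^2$ on $B\times B$. Then*
$$D(\mu_1\|W_1)+D(\mu_2\|W_2)\le(2-a_1/a_2)D(\mu\|W).$$

With Lemma 3.2(ii), (3.11) and (3.15), it gives
$$D_0:=D(\mu\|W)\le C\mathcal H/\gamma\le CK/\Lambda.\tag{3.16}$$

It remains to replace $W$ by $G$. Let the subscript $\mathcal C$ denote conditioning on $\mathcal C$. Lemmas 3.2(iv), A.1 and A.2 give
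$$D(\mu_{\mathcal C}\|G_{\mathcal C})\le2D(\mu_{\mathcal C}\|W_{\mathcal C})+CK/\Lambda.\tag{3.17}$$
On $\mathcal C$ we have $\mathcal U\le|w|^2$. The normalizing constant of $W$ is thus at least $2^{-K}$ times that of $G$, and Lemma 3.2(iii) gives
$$dW/dG\le2^K\exp\{(\tfrac12-c)|w|^2\}.$$
It follows that $\log(dW/dG)\le|w|^2$ outside $\mathcal C$, and that $E_W[e^{c|w|^2/2};\mathcal C^c]$ is negligible. By (A.1) and (3.16), $E_\mu[|w|^2;\mathcal C^c]\le CK/\Lambda$.

Put $\pi=\mu(\mathcal C)$. The chain rule gives $\pi D(\mu_{\mathcal C}\|W_{\mathcal C})\le D_0$, and Jensen's inequality gives $E_\mu[\log(d\mu/dW);\mathcal C^c]\le D_0-\pi\log\pi$. Since $G(\mathcal C^c)$ is negligible, (3.17) yields
$$D(\mu\|G)=\pi D(\mu_{\mathcal C}\|G_{\mathcal C})+\pi\log\frac\pi{G(\mathcal C)}+E_\mu\Big[\log\frac{d\mu}{dW}+\log\frac{dW}{dG};\mathcal C^c\Big]\le3D_0+\frac{CK}\Lambda.$$
By (∗) we may replace $(X',Y')$ by $(X,Y)$. This proves (3.1) for $n=1$.

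Both sequences in (3.1) are stationary Markov chains, so the chain rule gives the result for every $n$. Data processing and Pinsker's inequality give the rest of (i).

**PART II**

Let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma^{-1/2}\operatorname{Var}(X+\upsilon)\Sigma^{-1/2}$. Gaussian laws maximize entropy for a given covariance, so
$$\tfrac12\|EX-m\|_\Sigma^2+\tfrac12\sum_j\varphi(s_j)\le D(X+\upsilon\,\|\,m+Z)\le CK/\Lambda.\tag{3.18}$$
The $s_j$ are therefore bounded, and $\varphi(s_j)\ge c(s_j-1)^2$. Since $\|\upsilon\|_\Sigma^2\le K/\Lambda$, (3.2) follows.

Likewise, $|v\cdot\upsilon|$ is at most $\sqrt{K/\Lambda}$ times the standard deviation of $v\cdot Z$. Pinsker's inequality and the boundedness of the normal density give (3.4).

To prove (3.3), note that stationarity and Lemma 3.1 give $(I-R)(EX-m)=E\rho(X-m)$ up to a negligible vector. For $u,u'\in B-m$, apply the Cauchy–Schwarz inequality to (2.2). Using $\|\bar u\|_\infty\le\Lambda^{-1/2}\|u\|_\Sigma$ and $\sum_i(t_i\cdot\bar u)^2\le\|u\|_\Sigma^2$, we obtain
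$$\|\rho(u)-\rho(u')\|_V\le C\Lambda^{-1/2}(\|u\|_\Sigma+\|u'\|_\Sigma)\|u-u'\|_\Sigma,\qquad\|\rho(u)-\rho_2(u)\|_V\le C\|\bar u\|_\infty^2\|u\|_\Sigma.$$
The inequality $W_2^2\le2D$ of Talagrand (1996) for the standard Gaussian law provides a coupling with $E\|X-m-Z\|_\Sigma^2\le CK/\Lambda$. The coordinates of $M^{-1}Z$ have variances at most $1/\Lambda$. The event that $X$ or $m+Z$ lies outside $B$ contributes negligibly to $E\rho(X-m)$ and $E\rho_2(Z)$. Consequently
$$\|E\rho(X-m)-E\rho_2(Z)\|_V\le C\frac K\Lambda+C\frac{\sqrt K\log(2K)}\Lambda\le C\frac K\Lambda.$$
Finally, $\|(I-R)^{-1}u\|_\Sigma^2\le2\gamma^{-1}\|u\|_V^2$. This proves (3.3) and completes the proof of Theorem 1. □

## 4 Two asymptotic regimes

### 4.1 A fixed mixture

**Theorem 2** *Let the observations be i.i.d. from $\sum_kp_k^*f_k$, with $K$ fixed and all $p_k^*>0$. Assume that the $f_k$ are linearly independent, and that the graph joining $k$ and $l$ when $\int f_kf_l>0$ is connected. Take any thresholds $\tau=o(N)$ and any boundary rules. Then, almost surely, $b$ and $\Sigma/N$ converge, and*
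$$E(X/N)=\hat p+\frac bN+O(N^{-3/2}),\qquad\operatorname{Var}(X/N)=\frac\Sigma{N^2}+O(N^{-3/2}).$$
*The total variation distance between $X$ and $[m+Z]$ is $O(N^{-1/2})$. The Kolmogorov distance between $X_k$ and $m_k+Z_k$ has exact order $N^{-1/2}$. The probability that $X/N$ lies outside a fixed neighborhood of $p^*$ decreases exponentially in $N$.*

*Proof.* The strong law and concavity give $\hat p\to p^*$. The posterior probabilities are bounded and uniformly Lipschitz in $p$ near $p^*$, so $V/N$ and the coefficients of $N\rho_2$ converge. Connectedness makes the limit of $r_{\min}$ positive. Linear independence makes the limit of $r_{\max}$ less than 1. Thus $\Lambda\asymp N$, and (H2) eventually holds for every $c_0>0$. Theorem 1 and Lemma 3.1 give the upper bounds. The integer-valued variable $X_k$ has variance $O(N)$, so it has an atom of order at least $N^{-1/2}$. This gives the lower bound. □

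**Remark 4.1** For $K=2$, let $T_N$ be the EM map for the first proportion, $p_N$ its ML estimate, and $r_N=T_N'(p_N)$. The SEM estimate then satisfies
$$p_N^{sem}-p_N=\frac{p_N(1-p_N)\,r_N\,T_N''(p_N)}{2N(1-r_N)(1-r_N^2)}+O(N^{-3/2}).$$
This answers Problem (2) of Diebolt and Celeux (1992) in their model. Their assumptions (H2)–(H4) are not needed.

### 4.2 A growing number of components

Let $K$ be even and $0<\gamma\le\frac14$, and suppose that $j=4\gamma N/(3K)$ is an integer. For each pair of components $(2l-1,2l)$, take $j$ observations with $t_i=e_{2l-1}$ and $2j$ observations with $t_i=\frac14e_{2l-1}+\frac34e_{2l}$. Give the remaining observations the uniform vector $t_i$. These data are realized by $o_i=i$ and the densities $f_k(i)=Kt_{ik}/N$ on $\{1,\dots,N\}$. The ML estimate is uniform.

**Theorem 3** *For these data, $1-r_{\max}=\gamma$ and $\gamma N/(2K)\le\Lambda\le\gamma N/K$. If (H2) or (H2′) holds and $K\le c\gamma\sqrt N$, then*
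$$\|EX-m\|_\Sigma\ge c\sqrt{K/\Lambda},\qquad D(X+\upsilon\,\|\,m+Z)\ge cK/\Lambda.$$

*Proof.* On $\mathbb H$, the symmetric operator $I-R=(K/N)\sum_it_it_i^\top$ equals $2\gamma$ on vectors that are constant within pairs. It equals $\gamma$ on vectors that are antisymmetric within pairs. This gives the first assertion.

Let $v=(1,-1,\dots,1,-1)$ and $s^2=(1-\gamma)/(\gamma(2-\gamma))\ge3/(8\gamma)$. Then $v\cdot\Sigma v=Ns^2$. Only the $4\gamma N/3$ observations of the second kind contribute to $v\cdot\rho_2(Z)$. For one of them, put $\bar Z=M^{-1}Z$ and $\zeta=\bar Z_{2l-1}-\bar Z_{2l}$. Then
$$\operatorname{Cov}_i(v,\bar Z)=\tfrac38\zeta,\qquad t_i\cdot\bar Z=\tfrac12(\bar Z_{2l-1}+\bar Z_{2l})-\tfrac14\zeta,\qquad E\zeta^2=2Ks^2/N.$$
The sum $\bar Z_{2l-1}+\bar Z_{2l}$ is independent of $\zeta$. Hence $v\cdot E\rho_2(Z)=\gamma Ks^2/4$, and
$$\frac{v\cdot b}{\sqrt{v\cdot\Sigma v}}=\frac{Ks}{4\sqrt N}\ge\frac K{7\sqrt{\gamma N}}.$$
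The error in (3.3) is at most $CK^2/(\gamma^{3/2}N)$, which is less than half of this quantity. The entropy bound follows from (3.18). □

**Remark 4.2** Thus (3.1) with $n=1$ and (3.2) have the right order in $K$, $N$ and $\gamma$ simultaneously. The condition $K^2=o(N)$ in Remark 3.2 cannot be weakened either. Take $\gamma=\frac14$, $K\sim c\sqrt N$, and (H2′) with $\tau=\lfloor N/(2K)\rfloor$. The standardized statistic $v\cdot(X-m)/\sqrt{v\cdot\Sigma v}$ has a bounded second moment and a mean bounded away from zero. It therefore does not converge to $\mathcal N(0,1)$.

**Remark 4.3** The dependence on $r_{\min}$ is attained as well. If $K=2$ and $r\le\frac12$, then $\operatorname{Var}X_1\le C\Lambda$ under the hypotheses of Theorem 1. So $X_1$ has an atom of size at least $c\Lambda^{-1/2}$, and (3.4) is sharp for every such sample.

## APPENDIX

We use the entropy inequality
$$E_\nu f\le D(\nu\|q)+\log E_qe^f.\tag{A.1}$$
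In Lemmas A.1–A.4, the space is Euclidean of dimension $n$, $g$ is its standard Gaussian law, and $g_{\mathcal C}$ is $g$ conditioned on a convex body $\mathcal C$. The first lemma is a variant of an argument of Bobkov and Götze (1999).

**Lemma A.1** *Suppose that $\|\nabla^2r\|_{\rm op}\le\frac14$ on $\mathcal C$. Let $q\propto e^{-r}g_{\mathcal C}$ and $\mathcal J=E_{g_{\mathcal C}}|\nabla r|^2$. For every law $\nu$ on $\mathcal C$,*
$$D(\nu\|q)\le2D(\nu\|g_{\mathcal C})+2\mathcal J,\qquad D(\nu\|g_{\mathcal C})\le2D(\nu\|q)+4\mathcal J.$$

*Proof.* Center $r$ under $g_{\mathcal C}$. Let $\psi(s)=\log E_{g_{\mathcal C}}e^{sr}$ and $q_s=e^{sr-\psi(s)}g_{\mathcal C}$. For $|s|\le2$, the potential of $q_s$ has Hessian at least $\frac12$ on a convex domain. The Bakry–Émery logarithmic Sobolev inequality then states that $D(\nu\|q_s)\le E_\nu|\nabla\log(d\nu/dq_s)|^2$ (Bakry, Gentil and Ledoux, 2014). Hence $0\le\psi(s)=D(g_{\mathcal C}\|q_s)\le s^2\mathcal J$.

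Now $D(\nu\|q)=D(\nu\|g_{\mathcal C})+E_\nu r+\psi(-1)$. By (A.1), $E_\nu r\le D(\nu\|g_{\mathcal C})+\psi(1)$ and $-E_\nu r\le D(\nu\|q)+\psi(-2)-\psi(-1)$. Both assertions follow. □

**Lemma A.2** *Suppose that $\mathcal C$ contains the ball of radius $\sqrt{8n}$ about 0. If $r$ is $\beta$-regular on $\mathcal C$ and its gradient and Hessian vanish at 0, then $E_{g_{\mathcal C}}|\nabla r|^2\le Cn\beta^2$.*

*Proof.* On $\mathcal C$ we have $\|\nabla^2r(w)\|_{\rm HS}\le\beta|w|$, $|\nabla r(w)|\le\beta|w|^2$ and $|\nabla\operatorname{tr}\nabla^2r|\le\beta\sqrt n$. Let $w_t$ be Brownian motion and $\varsigma$ its exit time from the ball. Itô's formula gives $E|\nabla r(w_{1\wedge\varsigma})|^2\le2n\beta^2$. Doob's inequality gives $P(\varsigma\le1)\le e^{-2n}Ee^{|w_1|^2/4}\le e^{-n}$. The event $\{\varsigma\le1,\ w_1\in\mathcal C\}$ thus contributes at most $C\beta^2n^2e^{-n/2}$. Finally, $g(\mathcal C)\ge\frac12$. □

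**Lemma A.3** *Let $Q=\sum_j\omega_jl_j^4$, where $\omega_j\ge0$ and the $l_j$ are linear forms with $\sum_j\omega_jl_j(w)^2\le|w|^2$ and $l_j(w)^2\le\beta|w|^2$. Then*
$$\log E_g\exp\big(Q\,1\{\beta|w|^2\le1/32\}\big)\le Cn\beta.$$

*Proof.* We have $E_gQ\le3n\beta$, and the seminorm $(Q/\beta)^{1/4}$ is at most $|w|$. By Gaussian concentration, $\zeta=((Q/\beta)^{1/4}-(3n)^{1/4})_+$ satisfies $P(\zeta>s)\le e^{-s^2/2}$. Also $Q\le24n\beta+8\beta\zeta^4$, and $8\beta\zeta^4\le\zeta^2/4$ on the indicated set. The expectation is therefore at most $e^{24n\beta}(1+8\beta E\zeta^4e^{\zeta^2/4})$. □

**Lemma A.4** *Let $\omega_j\ge0$, and let $l_j,l_j'$ be linear forms with $\sum_j\omega_jl_j(u)^2\le\alpha^2|u|^2$ and $|l_j'(u)|\le\beta|u|$. Then the quadratic form $\sum_j\omega_jc_jl_jl_j'$ has HS norm at most $\alpha\beta(\sum_j\omega_jc_j^2)^{1/2}$.*

*Proof.* For each vector $e$, the linear form $\sum_j\omega_jc_jl_j'(e)l_j$ has squared norm at most $\alpha^2\sum_j\omega_jc_j^2l_j'(e)^2$. Sum over an orthonormal basis. Symmetrization does not increase the HS norm. □

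**Proof of Lemma 2.1.** (i) The bound on $T$ follows from (2.1) and the Cauchy–Schwarz inequality. Since $\sum_i\lambda_i=N$, we have $\ell=\sum_i\varphi(\lambda_i)$, and likewise $\mathcal K=\sum_km_k\varphi(x_k/m_k)$. Use (2.4) and the bounds $\frac13(s-1)^2\le\varphi(s)\le(s-1)^2$, valid near $s=1$.

(ii) Put $s_{ik}=t_{ik}(\theta_x)$ and $\beta_k=\eta m_k/\bar S_k\le1$. The log-sum inequality gives
$$q_{ik}\log\frac{q_{ik}}{(1+\beta_k)s_{ik}}\le(1-\eta)s_{ik}\log(1-\eta)+\eta t_{ik}\log\frac{\eta t_{ik}}{\beta_ks_{ik}}.$$
Sum over $i$ and $k$, and note that $\sum_{i,k}t_{ik}\log(t_{ik}/s_{ik})=\mathcal K(x)-\ell(x)$. This gives
$$\sum_iD(q_i\|s_i)+\eta\mathcal K(\bar S)\le\sum_k\bar S_k\log(1+\beta_k)+N(1-\eta)\log(1-\eta)+\eta\{\mathcal K(x)-\ell(x)\}.$$
Conclude with $\log(1+\beta_k)\le\beta_k-\beta_k^2/4$ and $\log(1-\eta)\le-\eta$. □

**Proof of Lemma 2.2.** The matrices $V_x$ and $V$ agree within a factor 2. Rename $t_i(\theta_x)$, $V_x$, $g_x$ as $t_i$, $V$, $g$. Then $(\operatorname{osc}v)^2\le\varrho\,v\cdot Vv$ with $\varrho=4/\sigma^2$, and $K\varrho$ is small. Put $\xi=S-ES$. If $v\cdot Vv=1$, then $v\cdot\xi$ has variance 1 and independent summands bounded by $\sqrt\varrho$. Bernstein's inequality and a $\frac12$-net give the tail bound.

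*A bound on the atoms.* The matrix $V$ is the Laplacian of the graph with weights $w_{kl}=\sum_it_{ik}t_{il}$. By the matrix-tree theorem, its principal minor of order $d$ is $\det'V=\sum_{\mathcal T}\prod_{e\in\mathcal T}w_e$, a sum over spanning trees. We first show that
$$\max_yP(S=y)\le(2\pi)^{-d/2}({\det}'V)^{-1/2}e^{CK\varrho}.\tag{A.2}$$
By Fourier inversion, the left side is at most $(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{-\mathcal E(s)}ds$, where $s_K=0$ and $\mathcal E(s)=\sum_{k<l}w_{kl}(1-\cos(s_k-s_l))$.

The oscillation bound, applied to the vectors $\cos s$ and $\sin s$, gives $|e^{\mathrm is_k}-1|^2\le2\varrho\mathcal E(s)$. On $\{\mathcal E\le1/(100\varrho)\}$ we therefore have $\operatorname{osc}s\le\frac12$ and $\varrho\,s\cdot Vs\le3\varrho\mathcal E\le1/32$. Moreover
$$\mathcal E(s)\ge\tfrac12s\cdot Vs-\sum_{k<l}w_{kl}(s_k-s_l)^4.$$
By Lemma A.3, this region contributes at most the right side of (A.2).

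For the other region, draw $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}w_e$, and let $\pi_e=P(e\in\mathcal T)$. Then $\sum_e\pi_e=d$ and $\mathcal E=E\sum_{e\in\mathcal T}(w_e/\pi_e)(1-\cos s_e)$, where $s_e$ is the difference of $s$ along $e$. For a fixed tree the integral over the torus factorizes. Hölder's inequality thus gives
$$\log\int e^{-\mathcal E/2}\le Cd-\tfrac12\sum_e\pi_e\log(w_e/\pi_e).$$
Subadditivity of entropy over the edge indicators gives
$$\log{\det}'V=\sum_e\pi_e\log w_e+\operatorname{Ent}(\mathcal T)\le\sum_e\pi_e\log(w_e/\pi_e)+d.$$
The second region therefore contributes at most $C^de^{-1/(200\varrho)}(\det'V)^{-1/2}$. As $K\varrho$ is small, (A.2) follows.

*The entropy bound.* Let $\theta$ solve $V\theta=\xi$, and put $z_{ik}=\theta_k-t_i\cdot\theta$ and $\psi_i=\log\sum_kt_{ik}e^{z_{ik}}$. Then $\sum_{i,k}t_{ik}z_{ik}^2=\|\xi\|_V^2$. Write $p(\cdot)$ for the mass function of $S$. On $\{\operatorname{osc}\theta\le1\}$, apply (A.2) to the tilted vectors $t_i(\theta)$. This gives
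$$\log\frac{p(S)}{g(S)}\le CK\varrho+\sum_i\psi_i-\tfrac12\|\xi\|_V^2-\tfrac12\log\frac{\det'V(\theta)}{\det'V}.$$
Jensen's inequality, applied first to $\mathcal T$ and then to each weight, gives
$$\log\frac{\det'V(\theta)}{\det'V}\ge\sum_{k<l:\,w_{kl}>0}\pi_{kl}\sum_i\frac{t_{ik}t_{il}}{w_{kl}}(z_{ik}+z_{il}-2\psi_i).$$
Since $\psi_i\le\sum_kt_{ik}(e^{z_{ik}}-1)$, Taylor's formula bounds $\log(p/g)(S)$ on this event by
$$\Pi=CK\varrho+l(\xi)+\sum_{i,k}t_{ik}\big(\tfrac16z_{ik}^3+Cz_{ik}^4+\omega_iz_{ik}^2\big).$$
Here $l$ is a linear form, and the $\omega_i\ge0$ are deterministic with $\sum_i\omega_i=d$.

Each $z_{ik}$ is a sum of independent centered variables bounded by $\varrho$. Its variance is $v_{ik}=\|e_k-t_i\|_V^2\le\varrho$, and $\sum_{i,k}t_{ik}v_{ik}=d$. Hence $|Ez_{ik}^3|\le\varrho v_{ik}$, $Ez_{ik}^4\le4\varrho v_{ik}$, and $E\Pi\le CK\varrho$.

Bernstein's inequality gives $P(\operatorname{osc}\theta>1)\le K^2e^{-c/\varrho}$. Both $|\Pi|$ and, by (A.2), $\log(p/g)(S)$ are at most $CK(1+\|\xi\|_V^4)$. Since $E\|\xi\|_V^8\le CK^4$, the exceptional event contributes at most $CK^4e^{-c/\varrho}\le C\varrho$. Finally,
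$$D(S+\upsilon\|g)=E\log(p/g)(S)+\tfrac12E\|\upsilon\|_V^2\le CK\varrho.\qquad\square$$

**Proof of Lemma 3.2.** (i) By (2.5), $\Phi(\theta)-\theta\cdot y$ is positive on the ellipsoid $\theta\cdot V\theta=(4\delta\sigma)^2$, and it vanishes at 0. Modulo constants, it therefore has a minimizer $\vartheta$ inside this ellipsoid. We may take $\|\vartheta\|_\infty\le C\delta$. The formula for the Hessian is Legendre duality.

Put $q_{ik}=t_{ik}(\vartheta)$, so that $\sum_iq_{ik}=y_k$. For an array $A$ indexed by $(i,k)$, write $\langle A\rangle=\sum_{i,k}q_{ik}A_{ik}$. Given $u\in\mathbb H$, let $v$ solve $V(\vartheta)v=u$ with $y\cdot v=0$. Define the successive conditional means
$$\phi_i=\sum_kq_{ik}v_k,\qquad\psi_k=y_k^{-1}\sum_iq_{ik}\phi_i,\qquad\chi_i=\sum_kq_{ik}\psi_k,$$
and the arrays $a_{ik}=v_k-\phi_i$ and $z_{ik}=\psi_k-\phi_i$. The array $a$ is orthogonal to functions of $i$, the array $z$ is orthogonal to functions of $k$, and $a-z=u_k/y_k$. Primes refer to a second direction $u'$. Differentiation gives
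$$\nabla^2\Phi^*[u,u]=\langle a^2\rangle,\qquad\nabla^3\Phi^*[u',u,u]=-\langle a'a^2\rangle.$$
By (2.5), $\langle a^2\rangle\le2\|u\|_V^2$, and both $|a|$ and $|v|$ are at most $\operatorname{osc}v\le C\|u\|_V/\sigma$. Lemma A.4 gives the regularity of $\Phi^*$.

(ii) The matrix $(q_{ik})$ arises from $(t_{ik})$ by multiplying rows and columns by factors $1+O(\delta)$. By (2.4), $\sum_iq_iq_i^\top\ge\frac\gamma2\operatorname{diag}(y)$, that is, $V(\vartheta)\le(1-\frac\gamma2)\operatorname{diag}(y)$. Hence
$$2\|u\|_V^2\ge\nabla^2U[u,u]=\|u\|_{V(\vartheta)}^2-\sum_k\frac{u_k^2}{y_k}\ge\frac\gamma4\|u\|_V^2.$$
For a direction $\mathbf u=(u,\tilde u)$ at $(x,y)$, put $s_k^\pm=u_k/x_k\pm\tilde u_k/y_k$. Then
$$\nabla^2J[\mathbf u,\mathbf u]=\sum_k\sqrt{x_ky_k}\,(s_k^-)^2,\qquad\nabla^3J[\mathbf u,\mathbf u,\mathbf u]=-\tfrac32\sum_k\sqrt{x_ky_k}\,s_k^+(s_k^-)^2.\tag{A.3}$$
The first form lies between 0 and $C(\|u\|_V^2+\|\tilde u\|_V^2)$. This proves (ii).

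(iii) Let $y=m+u\in B$. In the supremum defining $\Phi^*(y)$, take $\theta=\theta_y+\frac12v$, where $Vv=y-T(y)$. Since $\Phi(\theta_y)=-\ell(y)$, Taylor's formula gives
$$U(y)\ge\ell(y)+\tfrac14\|y-T(y)\|_V^2.$$
Now $y-T(y)=(I-R)u-\rho(u)$, and (2.2) gives $\|\rho(u)\|_V^2\le\sum_i(t_i\cdot\bar u)^2\le3\ell(y)$. By (2.4), $U(y)\ge c\|u\|_*^2$. Also $J(x,y)\ge c\|x-y\|_M^2$. This proves (iii).

(iv) The derivatives at $(m,m)$ follow from the formulas above. The orthogonality relations in (i) give $\nabla^2U[u,u]=\langle z^2\rangle$ and
$$\nabla^3U[u',u,u]=\langle a'\{(v-\psi)^2-(v-\phi)^2\}\rangle=-2\langle z'zv\rangle+\langle a'(\psi-\chi)(\psi+\chi)\rangle.\tag{A.4}$$
Suppose for the moment that $\langle z^2\rangle\le2\|u\|_*^2$ for all $u$, at the point $y$. By (2.3), $|v|\le C\Lambda^{-1/2}\|u\|_*$ and $\langle a'^2\rangle\le2\gamma^{-1}\|u'\|_*^2$. Since $\chi$ is the best approximation of $\psi$ by a function of $i$,
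$$\psi\cdot V(\vartheta)\psi=\langle(\psi-\chi)^2\rangle\le\langle z^2\rangle\le2\|u\|_*^2.$$
As $y\cdot\psi=0$, (2.5) gives $|\psi+\chi|\le C\|u\|_*/\sigma$. By Lemma A.4, both terms of (A.4) have HS norm at most $C\Lambda^{-1/2}\|u'\|_*$ for the norm $\|\cdot\|_*$.

At $m$ we have $\nabla^2U[u,u]=\|u\|_*^2$. Along a segment from $m$ of $\|\cdot\|_*$-length at most $\delta\sqrt\Lambda$, the Hessian changes by at most $C\delta<1$ for as long as the supposition holds. By continuity, it holds on the whole segment. The coordinate projections are contractions from $|\cdot|$ to $\|\cdot\|_*$. Hence $U(x)+U(y)$ has the required regularity on $\mathcal C$.

On $\mathcal C$ we also have $|x_k-y_k|/m_k\le\delta\sqrt\gamma$. Writing
$$s_k^-=\frac{u_k-\tilde u_k}{x_k}+\frac{\tilde u_k(y_k-x_k)}{x_ky_k}$$
and using (2.3), we get $\sum_km_k(s_k^-)^2\le C|\mathbf u|^2$ and $\sum_km_k(s_k^+)^2\le C\gamma^{-1}|\mathbf u|^2$. Therefore $|s_k^-|\le C|\mathbf u|/\sigma$ and $|s_k^+|\le C\Lambda^{-1/2}|\mathbf u|$. Polarize (A.3) and apply Lemma A.4 to each term. This shows that $J$ is $C\Lambda^{-1/2}$-regular on $\mathcal C$. □

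**Proof of Lemma 3.3.** Let $\mathsf T$ be the increasing triangular (Knothe–Rosenblatt) map sending $\mu$ to $W$, and put $t=a_1/a_2$. For $j=1,2$, let $\mathsf T_j$ replace block $j$ of $w$ by block $j$ of $(1-t)w+t\mathsf T(w)$, leaving the other block unchanged. These maps are increasing and triangular, with values in $B\times B$.

The density of $\mu$ is piecewise constant, and that of $W$ is positive and continuous on a convex body. Each coordinate of these maps is thus absolutely continuous in its own variable. For each such map $\mathsf S$, successive one-dimensional changes of variable give
$$D(\mathsf S\mu\|W)=E_\mu[\log\mu-\log\det\nabla\mathsf S+\mathcal U\circ\mathsf S]+\log\int_{B\times B}e^{-\mathcal U},$$
where the determinant is the product of the diagonal derivatives.

Concavity of the logarithm gives $\sum_j\log\det\nabla\mathsf T_j\ge t\log\det\nabla\mathsf T$. The Hessian bounds and the identity $a_2t^2=a_1t$ give $\sum_j\mathcal U\circ\mathsf T_j\le(2-t)\mathcal U+t\,\mathcal U\circ\mathsf T$. Since $\mathsf T\mu=W$, it follows that $\sum_jD(\mathsf T_j\mu\|W)\le(2-t)D(\mu\|W)$. Each $\mathsf T_j$ preserves the marginal of the other block, so data processing finishes the proof. □
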